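# Multivariate expectile-based distribution in high dimension: twin asymmetry levels, estimation, and testing

Claude

*Autonomous unpublished manuscript*

## Summary

The location parameter of the multivariate expectile-based distribution (MED) is an expectile, and the asymmetry level $\rho\in[0,1)$ says which one. We ask how many observations are needed to learn $\rho$ when the dimension $d$ is large and the location, scale matrix and direction are unknown. The family turns out to fold at $\rho_\star=2\sqrt2/3$: every level in $(0,\rho_\star)$ has a twin above $\rho_\star$, and the two generate nearly the same distributions as $d\to\infty$. For large $d$ and small $\delta$, we prove that a sample size of order $d^{4/3}+d/\delta^2$ is necessary and sufficient to estimate $\rho$ within $\delta$. Testing Gaussianity against $\rho\ge\delta$ takes order $d^{5/4}+\sqrt d/\delta^2$. If $\rho$ is known not to exceed a fixed $\bar\rho<1$, the sample size for estimation has one of three other forms, according as $\bar\rho$ lies below, at or above $\rho_\star$. All these bounds match up to constant factors. Our procedures for the unrestricted family take exponential time.

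*Some key words*: Multivariate expectiles; High-dimensional inference; Minimax rate; Multivariate skewness.

## 1. Introduction

Herrmann et al. (2018) extended expectiles to random vectors by means of an asymmetric quadratic loss. Arbel et al. (2023) turned this loss into a likelihood. Their MED has density proportional to
$$\exp\Big\{-\tfrac12\|x-\mu\|_{\Sigma^{-1}}\big(\|x-\mu\|_{\Sigma^{-1}}+\rho\langle x-\mu,\nu\rangle_{\Sigma^{-1}}\big)\Big\},\qquad x\in\mathbb R^d,$$
where $\Sigma$ is positive definite, $\|\nu\|_{\Sigma^{-1}}=1$ and $\rho\in[0,1)$. The vector $\mu$ is the mode, and it is also the expectile of level $\rho$ in direction $\nu$. When all parameters are fitted, $\mu$ can therefore be read as a risk measure only to the extent that $\rho$ has been learnt.

Arbel et al. (2023) prove consistency of a constrained maximum likelihood estimator in fixed dimension. Power (2026) gives a sampler whose efficiency is uniform in $d$ and $\rho$. We know of no result on the number of observations needed to learn $\rho$ as $d$ grows. Two guesses are natural: $d$, the cost of finding a direction, and $d^2$, the number of parameters. Both are wrong.

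The closest statistical work concerns a single non-Gaussian direction. Verzelen and Arias-Castro (2017) obtain detection rates for Gaussian mixtures with unknown covariance, and Dudeja and Hsu (2024) study non-Gaussian component analysis. The MED differs in that it carries two signals, a skewed projection and a correlation between that projection and the radius. Near $\rho=1$, one grows as the other fades. Two signals with a common direction also occur in the spiked matrix–tensor model of Sarao Mannelli et al. (2020). Singular information is familiar for skewed families at symmetry (Hallin and Ley, 2012), whereas the degeneracy found here occurs at an interior level and only as $d\to\infty$.

### 1·1. Our contribution

We first show that the family folds (Section 2). As $d\to\infty$, the divergence of the MED from the nearest Gaussian increases with $\rho$ up to $\rho_\star\approx0.943$ and then returns to zero. Twin levels produce distributions at Hellinger distance $O(d^{-1/2})$.

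We then find the optimal sample sizes for estimation and testing, for all sufficiently large $d$ (Section 3). One consequence is an abrupt transition. With $o(d^{4/3})$ observations, a level near $0$ cannot be told from a level near $1$. With a large multiple of $d^{4/3}$, the error is already $O(d^{-1/6})$.

The upper bounds combine the skewness indices of Móri et al. (1993) and Malkovich and Afifi (1973) with median-of-means estimation (Lugosi and Mendelson, 2019). The lower bounds use the second moment method (Ingster and Suslina, 2003). Their main new step is a reduction to a regression model, obtained by exchanging the radius of each observation with a covariate. Proofs are collected in the Appendix.

### 1·2. Notations

Let $p=d-1$, let $u_1$ be the first basis vector, and write $z=(z_1,z_{-1})$. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^p$ are $\phi$ and $\phi_p$. The standardized MED has density proportional to $\exp(-\Lambda_\rho/2)$, with $\Lambda_\rho(z)=\|z\|^2+\rho z_1\|z\|$. The MEDs of level $\rho$ are exactly its nonsingular affine images (Arbel et al., 2023, Proposition 1 and Corollary 1).

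Total variation is $\mathrm{TV}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a symmetric tensor $K$ of order three, $\|K\|$ is the maximum of $|K[e,e,e]|$ over unit vectors. This equals its norm as a trilinear form (Banach, 1938). The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a restriction on the level is in force, in which case they may depend on it. Throughout, $d\ge d_0$ for a sufficiently large constant $d_0$.

## 2. Canonical form & twin levels

We index levels by any of
$$\tau=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad t=\tau^2,\qquad \varepsilon=1-t,$$
and put $s=t(1-t)$. Then $\rho=2\tau/(1+\tau^2)$ is an increasing, 2-Lipschitz function of $\tau$, and $\rho_\star$ corresponds to $t=1/2$. We call $t$ and $1-t$ *twins*. For instance, the twin of $\rho=0.8$ is $4\sqrt3/7\approx0.990$.

Our starting point is a conditional transformation of scale in the sense of Jones (2014). Power (2026) has already isolated a univariate non-Gaussian component of the MED for simulation, and we use the following form only as a tool.

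**Proposition 1 (Canonical form).** *Let $Z$ be a standardized MED vector and $(V,G)=(-\varepsilon Z_1,Z_{-1})/\sqrt{1+t}$. The density of $(V,G)$ at $(x,g)$ is $\phi(w)\phi_p(g)$, where $w$ is the unique solution of*
$$x=w+\tau\big(w^2+\varepsilon\|g\|^2\big)^{1/2}.\tag{1}$$
*The vector $G$ is standard Gaussian. Let $r=\|G\|$, let $A\sim\chi^2_3$ be independent of $r$, and let $N=(A+\varepsilon r^2)^{1/2}$. Then*
$$\begin{gathered}E(V\mid G)=\tau E(N\mid r),\qquad E(V^2\mid G)=1+tE(N^2\mid r),\\ E(V^3\mid G)=E(\tau AN+\tau^3N^3\mid r).\end{gathered}\tag{2}$$

In particular $\sigma^2:=\operatorname{var}V=1+t\operatorname{var}N$. This lies in $[1,1+t]$, because $N$ is a 1-Lipschitz function of a standard Gaussian vector. For large $d$, equation (1) is close to $x=w+\sqrt s\,\|g\|$, which takes the same form for twins.

**Proposition 2 (Twin levels).**

*(i) The Kullback–Leibler divergence of a MED from the nearest Gaussian is $\log\sigma$. For fixed $t$, it tends to $\frac12\log\{1+t(1-t)/2\}$ as $d\to\infty$.*

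*(ii) Let $P_t$ be the law of $(V-\sqrt{sd},G)$, and fix $t_0\in(0,1/2)$. For $t,t'\in[t_0,1-t_0]$,*
$$H(P_t,P_{t'})\le C|t-t'|\big(|1-t-t'|+d^{-1/2}\big).$$

The laws $P_t$ and $P_{1-t}$ have the same mode, but attach different expectile levels to it. Part (i) also shows that the limits $d\to\infty$ and $\rho\to1$ do not commute, since the latter is half-Gaussian in fixed dimension (Arbel et al., 2023, Proposition 2).

Twins are separated by their third moments. The vector $Y=((V-EV)/\sigma,G)$ is centred, with identity covariance. By rotation invariance, its third moment tensor $K$ satisfies
$$K[e,e,e]=\gamma e_1^3+3b\,e_1\|e_{-1}\|^2,\qquad \gamma=EY_1^3,\quad b=E(Y_1Y_2^2).$$
Put $\alpha=pb/\sqrt d$ and $\beta=\alpha+\gamma/\sqrt d$, so that $E(\|Y\|^2Y)=\sqrt d\,\beta u_1$. Up to normalization, $\beta$ is the index of Móri et al. (1993). By part (i) below, $\gamma$ is the largest skewness of a projection, as in Malkovich and Afifi (1973).

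**Proposition 3 (Skewness).**

*(i) For every level, $\|K\|=\gamma$, $b\ge0$, $\beta+\gamma\le C$, and*
$$\gamma\ge\frac{c\tau}{\sqrt{1+\varepsilon d}},\qquad \beta\ge\alpha\ge\frac{c\tau\varepsilon\sqrt d}{\sqrt{1+\varepsilon d}}.$$

*(ii) If $t\ge7/8$, then $\partial\alpha/\partial\varepsilon\ge c$.*

*(iii) Fix $t_1<1$. Uniformly for $t\le t_1$, the functions $\beta$ and $\Gamma=\sqrt d\,\gamma$, and their first derivatives in $\tau$, are within $O(d^{-1/2})$ of those of*
$$\beta_\infty=\Big(\frac{s}{1+s/2}\Big)^{1/2},\qquad \Gamma_\infty=\Big(\frac t\varepsilon\Big)^{1/2}\frac{3+t\varepsilon^2/4}{(1+s/2)^{3/2}}.$$
*Moreover, $\partial_\tau\beta_\infty=(1-2t)\varepsilon^{-1/2}(1+s/2)^{-3/2}$ and $\partial_\tau\Gamma_\infty\ge c$.*

## 3. Statistical inference

### 3·1. Optimal sample sizes

We observe $n$ independent vectors from a MED whose four parameters are unknown. Let $n_{\rm est}(d,\delta,\bar\rho)$ be the least $n$ for which some estimator satisfies $P(|\hat\rho-\rho|\le\delta)\ge3/4$ under every MED with $\rho\le\bar\rho$. The case $\bar\rho=1$ is the whole family.

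**Theorem 1 (Estimation).** *Fix $\bar\rho\in(0,1]$. There are $d_0$ and $\delta_0>0$ such that, for $d\ge d_0$ and $0<\delta\le\delta_0$,*
$$n_{\rm est}(d,\delta,\bar\rho)\asymp\begin{cases}d+\sqrt d/\delta^2,&\bar\rho<\rho_\star,\\ d+\min(\delta^{-4},d/\delta^2),&\bar\rho=\rho_\star,\\ d/\delta^2,&\rho_\star<\bar\rho<1,\\ d^{4/3}+d/\delta^2,&\bar\rho=1.\end{cases}$$
*The implied constants, $d_0$ and $\delta_0$ depend only on $\bar\rho$.*

Let $n_{\rm test}(d,\delta)$ be the least $n$ for which some test of $\rho=0$ against $\rho\ge\delta$ has both error probabilities at most $1/4$, whatever $\mu$, $\Sigma$ and $\nu$.

**Theorem 2 (Testing).** *For $d\ge d_0$ and $0<\delta\le1/2$, we have $n_{\rm test}(d,\delta)\asymp d^{5/4}+\sqrt d/\delta^2$, with absolute constants.*

**Corollary 1 (Uncertainty quantification).** *Let $d\to\infty$ and $n=o(d^{4/3})$. Any interval for $\rho$ with coverage at least $0.95$ over the whole family has, under some MED, length $1-o(1)$ with probability at least $0.9-o(1)$. If instead $n\ge Cd^{4/3}$, there is an estimator whose error is $O(d^{-1/6})$ with probability at least $0.9$ under every MED.*

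The lower bounds apply to all procedures, including maximum likelihood and Bayesian ones. We do not determine whether those procedures attain them.

The following heuristic explains the exponents. For $1/d\ll\varepsilon\ll1$, we have $\beta^2\approx\varepsilon$ and $\gamma^2\approx1/(\varepsilon d)$, up to constants.

- A search over all projections finds the skewness when $n\gamma^2\gg d$, that is, when $\varepsilon\ll n/d^2$.
- The vector $\beta u_1$ is detected when $\varepsilon\gg\sqrt d/n$. This range meets the first at $n=d^{5/4}$.
- Detection does not suffice for estimation, because the twin has nearly the same $\beta$. The estimate of $\beta u_1$ has squared cosine about $n\varepsilon/d$ with $u_1$. Skewness along it is visible when $n\gamma^2(n\varepsilon/d)^3\gg1$, that is, when $\varepsilon\gg d^2/n^2$. This range meets the first at $n=d^{4/3}$.

### 3·2. Three skewness statistics

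Replace each successive triple of observations by $X^\circ=(2X_1-X_2-X_3)/\sqrt6$, and divide the resulting vectors into nine blocks of size $m=\lfloor n/27\rfloor$. From the first block compute $\hat C=(m-p)^{-1}\sum X^\circ X^{\circ\top}$. In the other blocks put $\tilde Y=\hat C^{-1/2}X^\circ$.

Three pairs of blocks, with entries $\tilde Y_i$ and $\tilde Y_i'$, give three vectors
$$\hat v_j=\frac{\sqrt6}{m\sqrt d}\sum_{i=1}^m\big(\|\tilde Y_i\|^2-\|\tilde Y_i'\|^2\big)\tilde Y_i,\qquad j=1,2,3.$$
Using the eighth block in the second formula, define
$$T_1=\langle\hat v_1,\hat v_2\rangle,\qquad T_2=\frac{\sqrt6}{m}\sum_{i=1}^m\prod_{j=1}^3\langle\hat v_j,\tilde Y_i\rangle.$$
Finally, take a $1/6$-net of the unit sphere with at most $13^d$ points. For each $e$ in the net, let $\hat k(e)$ be the median of means of $\sqrt6\langle e,\tilde Y_i\rangle^3$ over the ninth block, with $\lceil Cd\rceil$ groups. Let $\hat K$ be a symmetric tensor minimizing $\max_e|\hat K[e,e,e]-\hat k(e)|$, and put $T_3=\|\hat K\|$.

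**Proposition 4 (Accuracy).** *Let $\zeta=\sqrt{d/n}$. There is an absolute $C_0$ such that, if $n\ge C_0d$, the following hold together with probability at least $0.9$ under every MED:*
$$|T_1-\beta^2|\le C_0\big(\beta n^{-1/2}+\sqrt d/n\big),\tag{3}$$
$$|T_2-\beta^3\gamma|\le C_0\big\{\zeta\beta^3\gamma+(\beta+\zeta)^2(\beta+\zeta+\gamma)n^{-1/2}\big\},\tag{4}$$
$$|T_3-\gamma|\le C_0\zeta.\tag{5}$$

Call a level *compatible* if its values of $\beta$ and $\gamma$ satisfy (3)–(5). Our estimator is the infimum of the compatible levels not exceeding $\bar\rho$, or zero if there are none. Our test rejects when the level $0$ is not compatible. Only $T_3$ requires exponential time, and it is not needed for estimation when $\bar\rho<1$. We leave open which sample sizes polynomial-time methods can attain over the whole family.

### 3·3. Indistinguishable samples

At the critical size $d^{4/3}$, the hardest pair of twins consists of two levels that are both detectably non-Gaussian. We therefore compare them with a common law depending only on $s$.

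**Proposition 5 (Comparison).** *Fix $n$. There are laws $Q_s$ on $(\mathbb R^d)^n$, with $Q_0$ that of a standard Gaussian sample, and mixtures $\bar P_t$ of laws of MED samples of level $t$, such that:*

*(i) $\mathrm{TV}(Q_s,Q_0)\le Cns/\sqrt d$;*

*(ii) if $t\le3/4$, then $\mathrm{TV}(\bar P_t,Q_s)\le C(nt/d)^{1/2}$;*

*(iii) if $d^{-3/4}\le\varepsilon\le d^{-1/2}$ and $n\ge d$, then*
$$\mathrm{TV}(\bar P_t,Q_s)\le CJ^{1/2},\qquad J=\frac{n}{\varepsilon d^2}+\frac{n^4\varepsilon^2}{d^4}.$$

## A. Appendix: Proofs

### A·1. Proof of main results

Write $M_3$ for the third central moment. A variable has *bounded moments* if each fixed moment is bounded uniformly for large $d$. This holds for $R-\sqrt d$ and $\sqrt d/R$ when $R$ is $\chi_p$ or $\chi_d$ distributed. We use $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,H(P,Q)$ and
$$H^2(P,Q)\le E_P\min(1,\Delta^2)+E_Q\min(1,\Delta^2),\qquad\Delta=\log(dP/dQ).\tag{A1}$$
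The latter follows from $(\sqrt x-\sqrt y)^2=\max(x,y)\{1-\exp(-|\log(x/y)|/2)\}^2$.

#### Proof of results from Section 2

*Proof of Proposition 1.* We have $(1+t)\Lambda_\rho(z)=(z_1+\tau\|z\|)^2+\|z_{-1}\|^2$. Write $z=\sqrt{1+t}\,(-y,g)$, $x=\varepsilon y$ and $R=(y^2+\|g\|^2)^{1/2}$. Then $\Lambda_\rho(z)=w^2+\|g\|^2$ with $w=y-\tau R$. The identities
$$x-w=\tau(R-\tau y),\qquad (R-\tau y)^2=w^2+\varepsilon\|g\|^2$$
give (1). Its right side $x(w)$ is an increasing bijection of $\mathbb R$, and integration by parts yields
$$\int x^k\phi(w)\,dx=\frac1{k+1}\int w\,x(w)^{k+1}\phi(w)\,dw.$$
Expand the power, discard odd terms, and use $\int w^2h(w^2)\phi(w)\,dw=Eh(A)$. For $k=0$ the result is $1$ for every $g$, which identifies the normalizing constant and the law of $G$. The cases $k=1,2,3$ give (2). □

*Proof of Proposition 2.* (i) Given $G$, the variable $w$ has density $x'(w)\phi(w)$, and $x'-1$ is odd. Hence $Ew^2=1$, so $(V,G)$ has the entropy of a standard Gaussian vector. The nearest Gaussian shares its mean and its covariance $\operatorname{diag}(\sigma^2,I_p)$, so the divergence is $\log\sigma$. Lemma A1 gives the limit.

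(ii) Put $\xi=r-\sqrt d$. By Lemma A2, the log-density of $P_t$ at $(y,g)$ is
$$\log\phi_p(g)+\log\phi(\eta)+U(\eta,\sqrt\varepsilon\,r),\qquad\eta=y-\sqrt s\,\xi.$$
First change $s$ to $s'$ in $\eta$, and then change $t$ to $t'$ in $U(\cdot,\sqrt\varepsilon\,r)$. By (A6), the log-ratio of the two densities is at most, in absolute value,
$$C(1+|y|+|\xi|)^3\big\{|s-s'|(1+1/r)+|t-t'|/r\big\}.$$
Under both laws, $y$, $\xi$ and $\sqrt d/r$ have bounded moments. Apply (A1), with $s-s'=(t-t')(1-t-t')$. □

*Proof of Proposition 3.* For $D\sim\chi_k^2$, integration by parts gives $\operatorname{cov}(D,h(D))=2E\{Dh'(D)\}$. Together with (2), this yields
$$\gamma=\frac{\tau E(A/N)+\tau^3M_3(N)}{\sigma^3},\qquad b=\frac{\tau E(\varepsilon r^2/N)}{p\sigma}.\tag{A2}$$

(i) The variable $N$ is the norm of a Gaussian vector. By the inequality of Ehrhard (1983), $x\mapsto\Phi^{-1}(P(N\le x))$ is concave, where $\Phi$ is the standard Gaussian distribution function. Thus $N$ is distributed as an increasing convex function of a standard Gaussian variable. Such a transformation does not decrease the standardized third moment (van Zwet, 1964), so $M_3(N)\ge0$.

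For an independent $A'\sim\chi_2^2$, size biasing gives
$$E(A/N)=3E(N^2+A')^{-1/2},\qquad E(r^2/N)=pE(N^2+\varepsilon A')^{-1/2}.$$
Jensen's inequality now gives both lower bounds. Since $N^2+\varepsilon A'\ge\varepsilon(N^2+A')$, we also get
$$b\le\sqrt\varepsilon\,\sigma^2\gamma/3\le\sqrt{1-t}\,(1+t)\gamma/3\le\gamma/2.$$
On the unit sphere, $K[e,e,e]=3be_1+(\gamma-3b)e_1^3$ is therefore nondecreasing in $e_1$, and $\|K\|=\gamma$. The upper bounds follow from $A/N\le\sqrt A$, $\varepsilon r^2/N\le r$ and Gaussian concentration of $N$.

(ii) We have $\partial_\varepsilon\log(\varepsilon r^2/N)\ge1/(2\varepsilon)$ and $\partial_\varepsilon\operatorname{var}N=\operatorname{cov}(N,r^2/N)$. Given $r$, these two variables are monotone in $A$ in opposite directions, so their conditional covariance is nonpositive. Their conditional means are Lipschitz in $r$, with constants $\sqrt\varepsilon$ and $2/\sqrt\varepsilon$. Hence $\partial_\varepsilon\sigma^2\le2\operatorname{var}r\le2$. For $\varepsilon\le1/8$,
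$$\partial_\varepsilon\log\alpha\ge\frac1{2\varepsilon}-\frac1{2t}-1\ge\frac1{4\varepsilon},$$
and $\alpha\ge c\varepsilon$ by (i).

(iii) Insert Lemma A1 in (A2). The formula for $\partial_\tau\beta_\infty$ follows by differentiation. Also
$$\partial_t\log\Gamma_\infty=\frac1{2s}+\frac{\varepsilon(1-3t)}{12+t\varepsilon^2}-\frac{3(1-2t)}{4+2s}\ge\frac1{2s}-\frac16-\frac34\ge\frac1{4s}.$$
Thus $\partial_\tau\Gamma_\infty\ge\Gamma_\infty/(2\tau\varepsilon)\ge c$. □

#### Proof of results from Section 3

*Proof of Proposition 4.* Each of the finitely many events below is given probability close to one by enlarging the constants.

We have $X^\circ=LY^\circ$, where $L$ is nonsingular and $Y^\circ$ is formed from three independent copies of $Y$ as $X^\circ$ was. The vector $Y^\circ$ is centred, with identity covariance and third moment tensor $K/\sqrt6$. Let $B^{-1}=(m-p)^{-1}\sum Y^\circ Y^{\circ\top}$, summed over the first block. Then $\tilde Y=OB^{1/2}Y^\circ$, where $O=\hat C^{-1/2}LB^{-1/2}$ is orthogonal.

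Condition on the first block, and suppose that the conclusions of Lemma A4 hold. By Lemma A3, the $\hat v_j$ are independent with covariance at most $(C/n)I_d$. Their common mean is $\bar v=OB^{1/2}v$, where
$$v=d^{-1/2}\big(\gamma B_{11}+b\operatorname{tr}B_{22},\ 2bB_{21}\big).$$
Lemma A4 and $b\le\beta$ give $\|v-\beta u_1\|\le C\beta n^{-1/2}$. Hence $T_1$ has mean $v^\top Bv=\beta^2\{1+O(n^{-1/2})\}$ and variance at most $C(\beta^2/n+d/n^2)$. This proves (3).

Let $\tilde K$ be $\sqrt6$ times the third moment tensor of $\tilde Y$. Given the $\hat v_j$, the statistic $T_2$ has mean $\tilde K[\hat v_1,\hat v_2,\hat v_3]$ and standard deviation at most $Cn^{-1/2}\prod\|\hat v_j\|$. With probability close to one, $\|\hat v_j\|\le C(\beta+\zeta)$ for each $j$.

Expand this mean around $\bar v$. Since $\|K\|=\gamma$, the leading term is
$$K[Bv,Bv,Bv]=\beta^3\gamma\{1+O(\zeta)\}.$$
A term with $k\ge1$ centred factors has $L^2$ norm at most $C\|K\|_F\,\beta^{3-k}n^{-k/2}$. The Frobenius norm satisfies $\|K\|_F^2=\gamma^2+3pb^2\le\gamma^2+6\beta^2$. This proves (4).

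By Chebyshev's and Hoeffding's inequalities, a median of means with $k$ groups has error at most $C\sqrt{k/m}$, except with probability $\exp(-k/8)$. A union bound gives $|\hat k(e)-\tilde K[e,e,e]|\le C\zeta$ throughout the net. The norm of a symmetric tensor is at most twice its largest absolute value on a $1/6$-net. Hence $\|\hat K-\tilde K\|\le C\zeta$. Since $\|\tilde K\|=\gamma\{1+O(\zeta)\}$, this proves (5). □

*Proof of Proposition 5.* Put $\omega=(\varepsilon d)^{-1/2}$. Let $\theta=\tau$ in case (ii) and $\theta=\omega$ in case (iii). In both cases $s\le\theta^2$.

**Step 1: making the noise independent of the radius.** We first define a centred density $f_0=\phi\exp\Psi$ and a shift $m_0$. In case (ii), take $\Psi=0$ and $m_0=0$.

In case (iii), let $f_*=\phi\exp U(\cdot,1/\omega)$, with $U$ as in Lemma A2. By (2) and the inequality $0\le(A+\omega^{-2})^{1/2}-\omega^{-1}\le\omega A/2$, it has mean $O(\omega)$ and variance $1+O(\omega^2)$. Let $[x]$ be the projection of $x$ on $[-\log d,\log d]$, and let $f$ be the density proportional to $\phi(x)\exp U([x],1/\omega)$.

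As $d^{-1/4}\le\omega\le d^{-1/8}$, the bounds (A6) apply on that interval, and $|U([x],1/\omega)|\le1$. By the tail bound in Lemma A2, the normalizing constant of $f$ is $1+O(d^{-10})$, and its first two moments are within $O(d^{-10})$ of those of $f_*$. Let $m_0$ be its mean and $f_0=f(\cdot+m_0)$. Then $f_0$ has variance $1+O(\omega^2)$, and
$$|\Psi(x)|\le C\min\{\omega(1+|x|^3),\,1+|x|\},\qquad|\Psi'(x)|\le C\omega(1+x^2).\tag{A3}$$

For a unit vector $v$, identify $v^\perp$ with $\mathbb R^p$, and let $P_{t,v}$ be the law of $(V-\sqrt{sd}-m_0)v+G$. This is a MED of level $t$. Define $\bar P_t$ by drawing $v$ uniformly from $\{\pm d^{-1/2}\}^d$ and then sampling $n$ times from $P_{t,v}$.

Let $P_v'$ be the law of $\{\eta+\sqrt s(r-\sqrt d)\}v+G$, where $\eta\sim f_0$ is independent of $G$. We claim that
$$H^2(P_{t,v},P_v')\le C\theta^2/d.$$
In case (ii), the log-ratio is $O(\tau|\eta|^3/r)$ by (A6), and (A1) applies. In case (iii), write $x=\eta+m_0$. Under both laws, $|x|$ and $|r-\sqrt d|$ are at most $\log d$, except with probability $O(d^{-10})$. On that event, the log-ratio is
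$$U(x,\sqrt\varepsilon\,r)-U(x,1/\omega)+O(d^{-10})=O\big(\omega d^{-1/2}|x|^3|r-\sqrt d|+d^{-10}\big).$$
The claim again follows from (A1).

**Step 2: exchanging the radius with a covariate.** Relative to $\mathcal N(0,I_d)$, the log-density of $P_v'$ at $x$ is $\ell(y,r-\sqrt d)$. Here $y=\langle v,x\rangle$, $r^2=\|x\|^2-y^2$ and
$$\ell(y,\xi)=\sqrt s\,\xi y-s\xi^2/2+\Psi(y-\sqrt s\,\xi),\qquad\|\nabla\ell\|\le C\theta(1+y^2+\xi^2).$$
Consider the regression model in which we observe $R\sim\chi_d$ and
$$\tilde X=(\eta+\sqrt s\,\xi)v+G,\qquad\xi=R-\sqrt d,\tag{A4}$$
where $R$, $\eta\sim f_0$ and the standard Gaussian vector $G\in v^\perp$ are independent. Transform the observation into
$$(X,\tilde R)=\big(R\tilde X/\|\tilde X\|,\ \|\tilde X\|\big).$$
This involution does not involve $v$, and it preserves $\mathcal N(0,I_d)\otimes\chi_d$. Relative to that measure, $(X,\tilde R)$ therefore has log-density $\ell(\tilde y,R-\sqrt d)$, where $R=\|x\|$ and $\tilde y=y\tilde R/R$.

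We compare this law with $P'_v\otimes\chi_d$, using
$$|\tilde y-y|=|y|\,|\tilde R-R|/R,\qquad0\le R-r\le y^2/R.$$
Under both laws, the variables $y$, $\tilde y$, $r-\sqrt d$, $R-\sqrt d$, $\tilde R-\sqrt d$ and $\sqrt d/R$ have bounded moments. Indeed, in each case one of $R,\tilde R$ is $\chi_d$ distributed. The other is the norm of a standard Gaussian vector of $\mathbb R^p$ augmented by one coordinate with bounded moments. The gradient bound and (A1) now give a squared Hellinger distance at most $C\theta^2/d$.

Define $Q_s$ as the law of $(X_1,\dots,X_n)$ obtained in this way from (A4), with $v$ random as above and with *Gaussian* $\eta$. It depends on the level only through $s$, and $Q_0$ is standard Gaussian. Steps 1 and 2 prove (ii). In case (iii), they contribute $C(n\omega^2/d)^{1/2}\le CJ^{1/2}$. It remains to compare regression models.

**Step 3: Gaussian noise.** Condition on the vector $\xi=(\xi_1,\dots,\xi_n)$, and put $e=\xi/\|\xi\|$ and $\lambda^2=s\|\xi\|^2/d$. Let $\mathbf X$ have rows $\tilde X_i^\top$, and split it into
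$$S=\mathbf X^\top e,\qquad\mathbf X'=(I_n-ee^\top)\mathbf X.$$
With Gaussian noise, $S\sim\mathcal N(\lambda\sqrt d\,v,I_d)$ given $v$, and $\mathbf X'$ is independent of $(v,S)$. The chi-squared divergence from the case $s=0$ is $\cosh(\lambda^2)^d-1\le\exp(d\lambda^4/2)-1$. The total variation is thus at most $\sqrt d\,\lambda^2$. Averaging over $\xi$ proves (i).

**Step 4: non-Gaussian noise.** In case (iii), we may assume that $J$ is below a small constant. The noise vector has density $F=\exp\sum\Psi(\eta_i)$ relative to $\mathcal N(0,I_n)$. Let $F'$ be the Gaussian average of $F$ in direction $e$.

Under $f_0$, the function $\Psi'$ has mean $\int f_0'+\int xf_0=0$. The Gaussian logarithmic Sobolev inequality, applied on each line parallel to $e$, bounds the Kullback–Leibler divergence of $F$ from $F'$ by
$$\tfrac12E\Big\{\sum_ie_i\Psi'(\eta_i)\Big\}^2\le C\omega^2.$$
By Pinsker's inequality, replacing $F$ by $F'$ costs $C\omega\le CJ^{1/2}$, since $n\ge d$.

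With noise $F'$, the pair $(v,S)$ has the same law as in Step 3. Given $v$, the matrix $\mathbf X'$ is independent of $S$ and has likelihood ratio $F'(\mathbf X'v)$. The likelihood ratio of the observations against the model of Step 3 is therefore the average of $F'(\mathbf X'v)$ over the posterior of $v$ given $S$.

Let $v,v'$ be two conditionally independent draws from this posterior, and let $q=\langle v,v'\rangle$. Let $F_k$ and $F_k'$ be the Hermite components of degree $k$. Averaging along $e$ is an orthogonal projection that preserves each degree, so $\|F_k'\|\le\|F_k\|$ in the Gaussian $L^2$ norm. By Mehler's formula,
$$1+\chi^2=E\sum_kq^k\|F'_k\|^2\le E\Big(\sum_k|q|^kc_k^2\Big)^n,$$
where the $c_k$ are the normalized Hermite coefficients of $\exp\Psi$. Step 1 and (A3) give $c_0=1$, $c_1=0$, $c_2=O(\omega^2)$ and $\sum_{k\ge1}c_k^2\le C\omega^2$. Consequently
$$1+\chi^2\le E\exp\{Cn(\omega^4q^2+\omega^2|q|^3)\}.\tag{A5}$$

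The posterior factorizes over coordinates. Thus $q$ is the average of $d$ independent signs with mean
$$\bar q=E\tanh^2(\lambda S_1)\le\min\{1,\lambda^2(1+\lambda^2)\}\le2\lambda^2.$$
Outside an event of probability at most $C/n\le CJ^{1/2}$, we have $\|\xi\|^2\le Cn$, and so $\bar q\le Cn\varepsilon/d$. Hoeffding's lemma gives $E\exp\{x(q-\bar q)^2\}\le(1-2x/d)^{-1/2}$ for $0\le x<d/2$. Since $|q-\bar q|\le2$, the right side of (A5) is at most
$$\exp\{Cn(\omega^4\bar q^2+\omega^2\bar q^3)\}\,(1-Cn\omega^2/d)^{-1/2}.$$
Here $n\omega^2/d=n/(\varepsilon d^2)$, $n\omega^2\bar q^3\le Cn^4\varepsilon^2/d^4$ and $n\omega^4\bar q^2\le Cn^3/d^4\le CJ^{3/2}$. Hence $\chi^2\le CJ$, which proves (iii). □

*Proof of the lower bounds in Theorems 1 and 2.* Suppose two levels admit mixtures of sample laws at total variation below $1/2$. Then no test separates them with both errors at most $1/4$. If they differ by more than $2\delta$, no estimator has the required accuracy. We exhibit a pair for each term.

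*The term $d$.* Let $n\le p$, and consider the MED observations $(V_i+\langle\vartheta,G_i\rangle,G_i)$ with $\vartheta\sim\mathcal N(0,\kappa^2I_p)$. The matrix $\mathbf G$ with rows $G_i^\top$ has rank $n$. Given $\mathbf G$, the total variation between the first column of the data and $\mathcal N(0,\kappa^2\mathbf G\mathbf G^\top)$ tends to zero as $\kappa\to\infty$. This Gaussian law does not involve $\rho$, so any two levels will do.

*The term $\sqrt d/\delta^2$.* Compare $\rho=0$ with $\rho=3\delta$ for estimation, or with $\rho=\delta$ for testing. Then $t\le9\delta^2$, and Proposition 5 (i) and (ii) apply for $n\le c\sqrt d/\delta^2$.

*The term $\min(\delta^{-4},d/\delta^2)$.* Compare $t=1/2$ with $t'=1/2-C\delta$. Proposition 2 gives $H^2\le C(\delta^4+\delta^2/d)$.

*The term $d/\delta^2$.* Compare the twins $1/2\pm C\delta$, for which $H^2\le C\delta^2/d$.

*The term $d^{4/3}$.* Compare the twins $t=d^{-2/3}$ and $t'=1-d^{-2/3}$. Both mixtures are close to the same $Q_s$. Proposition 5 (ii) and (iii) bound their distance by $C(n/d^{4/3})^{1/2}$ for $d\le n\le d^{4/3}$.

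*The term $d^{5/4}$.* Take $\varepsilon=d^{-3/4}$ and $n=\lceil cd^{5/4}\rceil$. Both $J$ and $ns/\sqrt d$ are small, so $\bar P_t$ is close to $Q_0$. □

*Proof of the upper bounds in Theorems 1 and 2.* The true level is compatible with probability at least $0.9$. It therefore suffices to bound the distance between two compatible levels $t\le t'$. We assume that $n\ge Cd$ for a large $C$, so that $\zeta$ is small.

By (3) and (5),
$$|\beta^2-\beta'^2|\le C\{(\beta+\beta')n^{-1/2}+\sqrt d/n\},\qquad|\gamma-\gamma'|\le C\zeta.$$
The first inequality implies $|\beta-\beta'|\le Cd^{1/4}n^{-1/2}$. This improves to $Cn^{-1/2}$ when $\beta+\beta'\ge c$.

*Case $\bar\rho<\rho_\star$.* Proposition 3 (iii) gives $\partial_\tau\beta\ge c$, whence $|\tau-\tau'|\le Cd^{1/4}n^{-1/2}$.

*Case $\rho_\star\le\bar\rho<1$.* If $t'\le1/4$, the previous bound applies, and it is at most $C\min(n^{-1/4},\zeta)$. Otherwise $\beta'\ge c$, so $|\beta-\beta'|\le Cn^{-1/2}$ and $\beta\ge c$. Multiplying (4) by $\sqrt d$ gives $|\beta^3\Gamma-\beta'^3\Gamma'|\le C\zeta$. Hence $|\Gamma-\Gamma'|\le C\zeta$, and Proposition 3 (iii) yields $|\tau-\tau'|\le C\zeta$.

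When $\bar\rho=\rho_\star$, the same proposition also gives
$$Cn^{-1/2}\ge|\beta-\beta'|\ge c|\tau-\tau'|^2-Cd^{-1/2}|\tau-\tau'|.$$
Thus $|\tau-\tau'|\le C(n^{-1/4}+d^{-1/2})$. Use this bound for $n\le d^2$, and the bound $C\zeta$ for $n\ge d^2$. In both ranges, $|\tau-\tau'|\le C\min(n^{-1/4},\zeta)$.

*Case $\bar\rho=1$.* Let $n\ge Cd^{4/3}$. By Proposition 3, there is an absolute $\varepsilon_0\le1/8$ such that $t\le7/8$ and $\varepsilon'\le\varepsilon_0$ imply $\gamma'\ge100\gamma$ and $\gamma'\ge d^{-1/2}$.

If $\varepsilon'>\varepsilon_0$, the previous case gives $|\tau-\tau'|\le C\zeta$. If $t\ge7/8$, the same conclusion follows from $|\alpha-\alpha'|\le C\zeta$ and Proposition 3 (ii). We show that the remaining configuration, $t<7/8$ and $\varepsilon'\le\varepsilon_0$, is impossible.

In that configuration, $|\gamma-\gamma'|\le C\zeta$ forces $\gamma'\le C\zeta$. Proposition 3 (i) then gives
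$$\varepsilon'\ge cn/d^2\ge1/d,\qquad\beta'\ge c\sqrt{\varepsilon'},\qquad\gamma'\ge c(\varepsilon'd)^{-1/2}.$$
As $n\ge Cd^{5/4}$, we have $|\beta-\beta'|\le Cd^{1/4}n^{-1/2}\le\beta'$. So $\beta^3\gamma\le0.08\,\beta'^3\gamma'$. Comparing (4) at the two levels gives
$$\beta'^3\gamma'\le C\zeta\beta'^3\gamma'+C(\beta'^3+\zeta^3)n^{-1/2}.$$
Since $n^{-1/2}\le\zeta\gamma'$ and $\zeta$ is small, the terms containing $\beta'^3$ can be absorbed on the left. Therefore
$$c\varepsilon'd^{-1/2}\le\beta'^3\gamma'\le C\zeta^3n^{-1/2},$$
that is, $\varepsilon'\le Cd^2/n^2$. Together with $\varepsilon'\ge cn/d^2$, this forces $n^3\le Cd^4$. That is a contradiction once $n/d^{4/3}$ exceeds a large enough constant.

*Testing.* Suppose that $0$ and a level $\rho\ge\delta$ are both compatible. At the latter, $\beta^2\le C\sqrt d/n$ and $\gamma\le C\zeta$. If $t\le7/8$, Proposition 3 (i) gives $\beta\ge c\delta$, and so $n\le C\sqrt d/\delta^2$. If $t>7/8$, it gives $\beta^2\ge c\varepsilon\ge cn/d^2$ as above, and so $n\le Cd^{5/4}$. For larger $n$, the test therefore has both errors at most $0.1$. □

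*Proof of Corollary 1.* We may increase $n$ to $\max(n,d)$. For $t=d^{-2/3}$ and its twin, $\rho$ tends to $0$ and to $1$ respectively, while $\mathrm{TV}(\bar P_t,\bar P_{1-t})\to0$. Under $\bar P_t$, the interval thus contains both levels with probability at least $0.9-o(1)$. The same holds under some component of the mixture. The second statement is the bound $C\zeta$ proved above for $\bar\rho=1$. □

### A·2. Auxiliary results

**Lemma A1.** *Uniformly for $\varepsilon$ in compact subsets of $(0,1]$, and also after one differentiation in $\varepsilon$,*
$$\begin{aligned}\operatorname{var}N&=\varepsilon/2+O(d^{-1}),& M_3(N)&=\varepsilon^{3/2}/(4\sqrt d)+O(d^{-1}),\\ E(A/N)&=3/\sqrt{\varepsilon d}+O(d^{-1}),& E(\varepsilon r^2/N)&=\sqrt{\varepsilon d}+O(1).\end{aligned}$$

*Proof.* With principal square roots, the four quantities are holomorphic on $\operatorname{Re}\varepsilon>0$. By Cauchy's estimate, it suffices to prove the undifferentiated bounds on compact subsets of that half-plane.

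There $|N|$ and $|N+\sqrt\varepsilon\,r|$ are at least $cr$. From $N-\sqrt\varepsilon\,r=A/(N+\sqrt\varepsilon\,r)$ we obtain, in $L^3$,
$$N=\sqrt\varepsilon\,r+\frac{A}{2\sqrt{\varepsilon d}}+O(d^{-1}),\qquad\frac1N=\frac1{\sqrt{\varepsilon d}}+O(d^{-1}).$$
Stirling's formula gives $\operatorname{var}r=1/2-1/(8p)+O(p^{-2})$, and $M_3(r)=(1-2\operatorname{var}r)Er$. The result follows from the independence of $A$ and $r$, and from $\varepsilon r^2/N=N-A/N$. □

**Lemma A2.** *Given $G$, the variable $\eta=V-\sqrt s\,r$ has a density of the form $\phi(\eta)\exp U(\eta,\sqrt\varepsilon\,r)$, and $P(|\eta|>x\mid G)\le4\exp(-x^2/8)$. The function $U(\eta,a)$ satisfies*
$$|U|\le C\tau\frac{|\eta|^3}a,\quad|\partial_\eta U|\le C\tau\frac{\eta^2}a,\quad|\partial_aU|\le C\tau\frac{|\eta|^3}{a^2},\quad|\partial_\tau U|\le C\frac{|\eta|^3}a.\tag{A6}$$
*These bounds hold for all $\eta$ when $t\le t_1<1$, with $C$ depending on $t_1$. They hold for every level, with an absolute $C$, when $|\eta|\le a/4$.*

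*Proof.* Put $a=\sqrt\varepsilon\,r$. By (1), $\eta=w+\tau\{(w^2+a^2)^{1/2}-a\}$. The tail bound follows because $|\eta|\le2|w|$ and $w$ has conditional density at most $2\phi$.

Let $h$ be the inverse of $y\mapsto y+\tau\{(1+y^2)^{1/2}-1\}$. Then $U(\eta,a)=a^2U_1(\eta/a)$, where $U_1(x)=\{x^2-h(x)^2\}/2$. If $t\le t_1$, then $h'\le(1-\sqrt{t_1})^{-1}$ everywhere. For any level, $h'\le2$ on $[-1/4,1/4]$. In either case,
$$|h|\le C|x|,\qquad|h-x|\le C\tau x^2,\qquad|h'-1|\le C\tau|x|,\qquad|\partial_\tau h|\le Cx^2.$$
So $|U_1|\le C\tau|x|^3$, $|U_1'|\le C\tau x^2$ and $|\partial_\tau U_1|\le C|x|^3$. Rescaling gives (A6). □

**Lemma A3.** *The vectors $Y$ and $Y^\circ$ are $C$-Lipschitz images of standard Gaussian vectors, uniformly in $d$ and $\rho$. In particular, their unit projections are uniformly sub-Gaussian. For symmetric $B$, the $L^4$ norm of $Y^{\circ\top}BY^\circ-\operatorname{tr}B$ is at most $C\|B\|\sqrt d$.*

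*Proof.* Let $z\ne0$ and $x=z_1/\|z\|$. Orthogonally to a plane containing $u_1$ and $z$, the Hessian of $\Lambda_\rho$ is $2+\rho x\ge1$ times the identity. On that plane, in an orthonormal basis starting with $u_1$, it is a matrix $D$ with
$$\begin{gathered}D_{11}=2(1-\rho)+\rho(1+x)^2(2-x),\qquad D_{22}=2+\rho x^3,\\ \det D=3(1+\rho x)^2+1-\rho^2.\end{gathered}$$
Since $1+x\le2(1+\rho x)$, we have $D_{11}\le4\det D$. Also $(1-\rho)D_{22}\le3\det D$. Thus $\operatorname{diag}(1-\rho,1)D^{-1}$ has trace at most $7$, which gives $D\succeq\operatorname{diag}(1-\rho,1)/7$.

As $1-\rho\ge\varepsilon^2/8$, the negative log-density of $Y$ is $c$-strongly convex. By the contraction theorem of Caffarelli (2000), such a law is a $c^{-1/2}$-Lipschitz image of the standard Gaussian. The property passes to $Y^\circ$. The remaining claims follow from Gaussian concentration and the Gaussian Poincaré inequality in $L^4$. □

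**Lemma A4.** *Partition the matrix $B$ from the proof of Proposition 4 according to the first coordinate and the last $p$. For each fixed probability less than one, there is a $C$ such that, if $n\ge Cd$, then with at least that probability*
$$\|B-I_d\|\le C\zeta,\qquad|B_{11}-1|\le Cn^{-1/2},\qquad|p^{-1}\operatorname{tr}B_{22}-1|\le Cn^{-1/2}.$$

*Proof.* The sample covariance of $m\ge d$ isotropic, uniformly sub-Gaussian vectors is within $O_P(\sqrt{d/m})$ of the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). Since $m/(m-p)=1+O(\zeta^2)$, the first bound follows.

Let $y$ be the first column of the matrix with rows $Y_i^{\circ\top}$. The other $p$ columns are standard Gaussian; let $\Pi$ project onto their span. Then
$$(m-p)/B_{11}=y^\top(I_m-\Pi)y.$$
Changing the sign of the Gaussian part of one row preserves the joint law. Hence the terms $y_iy_j\Pi_{ij}$, $i<j$, are centred and uncorrelated, and
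$$E\Big(\sum_{i\ne j}y_iy_j\Pi_{ij}\Big)^2\le2\sum_iE(y_i^4\Pi_{ii})\le Cm.$$
Each $\Pi_{ii}$ is beta distributed, with mean $p/m$ and variance at most $2p/m^2$. By Cauchy–Schwarz, $E|\sum_iy_i^2(\Pi_{ii}-p/m)|\le C\sqrt p$. As $\|y\|^2=m+O_P(\sqrt m)$, we get $y^\top(I_m-\Pi)y=m-p+O_P(\sqrt m)$. This is the second bound.

Finally, block inversion gives $B_{22}=\{(B^{-1})_{22}\}^{-1}+B_{21}B_{12}/B_{11}$. The last term has trace at most $C\zeta^2$. Each diagonal entry of the first term is distributed as $(m-p)/\chi^2_{m-p+1}$, which is within $Cm^{-1/2}$ of $1$ in $L^1$. Markov's inequality gives the third bound. □
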